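# The Last Iterate of Randomized Block Sparse Kaczmarz

Claude

*Autonomous unpublished manuscript*

**Abstract**

Petra proved that the Randomized Block Sparse Kaczmarz method converges in expectation, with rate $O(1/k)$ for the dual objective. The linear rates found since then have constants that degenerate with the matrix and the right-hand side. We bound the last iterate without such constants. For a consistent system with $c$ uniformly sampled blocks and the standard stepsize, the expected squared weighted residual after $k$ steps is $O(\sqrt{\min\{k,c\}}/k)$ times the initial dual gap. Decreasing the stepsize linearly during the last $\min\{k,c\}$ steps gives the optimal order $O(1/k)$. Conversely, for every positive shrinkage parameter and every constant relaxation in $(0,1]$, the dimension-free $O(1/k)$ bound known for the classical Kaczmarz method fails by a power of $k$. For a fixed matrix and a fixed positive shrinkage parameter, the worst mean squared error of the primal iterate over bounded consistent right-hand sides has exact order $1/k^2$.

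*Key Words:* sparse Kaczmarz method, Bregman–Kaczmarz method, randomized block-coordinate descent, last-iterate convergence, lower bounds.

*Mathematics Subject Classification:* 65K10, 90C25, 65F10, 68W20.

## 1 Introduction

**Overview.** Let $A\in\mathbb R^{m\times n}$, $b\in\mathcal R(A)$ and $\lambda>0$. The Sparse Kaczmarz method [8] computes the solution $\hat x$ of

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad Ax=b \tag{1}$$

for the objective

$$f(x)=\lambda\|x\|_1+\tfrac12\|x\|^2. \tag{2}$$

Petra [13] identified its randomized block version with coordinate descent on the dual of (1). She deduced convergence in expectation [13, Thm. 5.2] and left rates for the primal iterates open. Schöpfer and Lorenz [17] then proved linear convergence. Their contraction factor approaches one when $A$ has a badly conditioned column submatrix, and also when $\hat x$ has a small nonzero entry.

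For $\lambda=0$ a guarantee free of such quantities is now known. Dereziński and Dong [3] showed that the randomized Kaczmarz method, started at zero, satisfies

$$\mathbb E\|Ax^{(k)}-b\|^2\le \frac{3\|A\|_F^2\|\hat x\|^2}{k+1}. \tag{3}$$

Schliserman and Koren [16] obtained the same order, up to logarithms, for stochastic gradient descent (SGD) on smooth convex losses with a common minimizer. The first proof uses linearity of the steps and the second uses their nonexpansiveness, so neither covers $\lambda>0$. We show what survives of (3) in that case.

**Contribution and Organization.** Let $F_0$ be the initial dual gap, which is $f(\hat x)$ for (2) and a zero start. Let $\rho_k$ be the expected squared residual of the $k$th iterate, weighted as in [13]. Our bounds involve one parameter $N$ of the sampling, which is at most the number of blocks when the sampling is uniform.

1. The method of [13], unchanged, satisfies $\rho_k=O(\sqrt{\min\{k,N\}}\,F_0/k)$. If the stepsize decreases linearly during the last $\min\{k,\lceil N\rceil\}$ steps, then $\rho_k=O(F_0/k)$, which is optimal. The constants are absolute, and $f$ may be any finite 1-strongly convex function (Thm. 5.1).
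2. For (2), fixed $A$ and $\lambda$, and a zero start, the unchanged method has $\mathbb E\|x^{(k)}-\hat x\|^2=O(1/k^2)$ uniformly over bounded $b\in\mathcal R(A)$. This order is sharp for every $A\neq0$ (Thm. 5.4). The dual rate in [13] yields only $O(1/k)$.
3. For (2) and any constant relaxation in $(0,1]$, there is $\gamma>0$ such that, for infinitely many $k$, some system with at most $9k$ rows has $\rho_k\ge k^{\gamma-1}F_0$ (Thm. 6.3). Hence the analogue of (3) is false for every $\lambda>0$, even up to logarithms, and some power of $\min\{k,N\}$ is necessary in the first bound.

We do not determine the exact power. The $\gamma$ given by our construction is very small, while the upper bound has exponent $1/2$.

Section 2 states the method and reviews known rates. Section 3 relates primal and dual quantities. Section 4 proves two inequalities for the dual gap, from which Section 5 derives the rates. Section 6 contains the lower bound.

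**Notation.** We write $[c]=\{1,\dots,c\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. For a positive semidefinite matrix $M$, we let $M^+$ be its pseudoinverse and $\|x\|_M^2=\langle x,Mx\rangle$. The range of $A$ is $\mathcal R(A)$, the conjugate of $f$ is $f^*$, and $S_\lambda(z)=\operatorname{sign}(z)\max(|z|-\lambda,0)$ is componentwise shrinkage. The standard facts we use are stated in the Appendix.

## 2 A Relaxed Randomized Block Sparse Kaczmarz Method

Unless (2) is specified, $f\colon\mathbb R^n\to\mathbb R$ is any 1-strongly convex function. For (2) one has $\nabla f^*=S_\lambda$. Let $A_{(i)}x=b_{(i)}$, $i\in[c]$, be blocks of equations that cover the system, with $L_i=\|A_{(i)}\|^2>0$. Let $p$ be a probability vector with positive entries.

> **Algorithm 1: Relaxed Randomized Block Sparse Kaczmarz**
>
> **Input:** $z^{(0)}\in\mathcal R(A^\top)$, $x^{(0)}=\nabla f^*(z^{(0)})$, relaxations $\eta_l\in(0,1]$.
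>
> **For** $l=0,1,\dots$, draw $i=i_l\sim p$ independently and set
> $$z^{(l+1)}=z^{(l)}-\frac{\eta_l}{L_i}A_{(i)}^\top\big(A_{(i)}x^{(l)}-b_{(i)}\big),\qquad x^{(l+1)}=\nabla f^*(z^{(l+1)}).$$

The objective (2) with $\eta_l\equiv1$ gives the method of [13]. Put

$$Q_i=\frac{A_{(i)}^\top A_{(i)}}{L_i},\qquad M=\sum_i p_iQ_i .$$

Then $0\preceq Q_i\preceq I$ and $\mathcal R(M)=\mathcal R(A^\top)$. The weighted residual and its expectation are

$$\|Ax-b\|_w^2:=\sum_i\frac{p_i}{L_i}\|A_{(i)}x-b_{(i)}\|^2=\|x-\hat x\|_M^2,\qquad \rho_l:=\mathbb E\|Ax^{(l)}-b\|_w^2 .$$

For single rows and $p_i\propto L_i$, the weighted residual is $\|Ax-b\|^2/\|A\|_F^2$, as in (3).

Let $N$ be the smallest number such that $Q_i\preceq NM$ for all $i$. Let $\sigma^2$ be the smallest positive eigenvalue of $M$. Then

$$1\le N\le\min\Big\{\frac1{\min_i p_i},\frac1{\sigma^2}\Big\},\qquad Q_iM^+Q_i\preceq NQ_i. \tag{4}$$

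The upper bounds on $N$ follow from $p_iQ_i\preceq M$ and $\sigma^2Q_i\preceq M$. The last inequality holds because $Q_i^{1/2}M^+Q_i^{1/2}$ and $(M^+)^{1/2}Q_i(M^+)^{1/2}$ have the same norm.

**Known rates.** The $O(1/k)$ dual rate in [13] is taken from [11] and involves the radius of a dual level set. For (2) and single rows, the contraction factor in [17] is

$$1-\frac{1}{2\tilde\kappa^2}\cdot\frac{|\hat x|_{\min}}{|\hat x|_{\min}+2\lambda}.$$

Here $|\hat x|_{\min}$ is the smallest nonzero modulus of an entry of $\hat x$, and $\tilde\kappa$ is a condition number over the column submatrices of $A$. The linear rates for averaged, accelerated and more general variants [19, 20, 5] also rest on error bound constants. For one fixed system and $k\to\infty$, these rates are faster than any power of $k$. Our concern is with bounds that hold uniformly in the data.

For $\lambda=0$, the bound (3) was preceded by the orders $k^{-1/2}$ [1] and $k^{-3/4}$ [2]. Linearly decreasing stepsizes were introduced for last-iterate bounds in [21]. They were applied to stochastic mirror descent with bounded noise in [7], and a decreasing effective stepsize gives $O(1/k)$ for continual linear regression [6]. We borrow this type of schedule, but need it only for the last $\lceil N\rceil$ steps.

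## 3 Primal and Dual Problems

**Dual Problem.** The dual objective of (1) is $\psi(y)=f^*(A^\top y)-\langle b,y\rangle$, with minimum $\psi^*=-f(\hat x)$. We work with

$$h(z)=f^*(z)-\langle\hat x,z\rangle+f(\hat x).$$

This function is nonnegative and convex, has a 1-Lipschitz gradient, and satisfies $h(A^\top y)=\psi(y)-\psi^*$. By the optimality condition for (1) there is $\hat z\in\partial f(\hat x)\cap\mathcal R(A^\top)$, and then $h(\hat z)=0$.

With $g_l=\nabla h(z^{(l)})=x^{(l)}-\hat x$, Alg. 1 reads

$$z^{(l+1)}=z^{(l)}-\eta_lQ_{i_l}g_l .$$

We write $F_l=\mathbb E\,h(z^{(l)})$ for the expected dual gap. For (2) and $z^{(0)}=0$ we have $F_0=f(\hat x)$.

**Connecting Residual and Primal Error.** Let $\tilde A$ be the matrix obtained by stacking the blocks $\sqrt{p_i/L_i}\,A_{(i)}$, so that $M=\tilde A^\top\tilde A$. Let $\tilde\sigma$ be the smallest positive singular value among all column submatrices of $\tilde A$. The next lemma is an explicit case of the Lipschitz continuity of polyhedral solution maps, cf. [14].

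**Lemma 3.1.** *Let $f$ be given by (2). If $x=S_\lambda(z)$ with $z\in\mathcal R(A^\top)$, then $\tilde\sigma\|x-\hat x\|\le\|Ax-b\|_w$.*

*Proof.* For $d\in\mathcal R(\tilde A)$ let $x(d)$ minimize $f$ subject to $\tilde Ax=d$. By the optimality condition, a feasible point equals $x(d)$ exactly when it has the form $S_\lambda(\tilde A^\top y)$.

Fix a pattern $\varsigma\in\{0,\pm1\}^n$ with support $I$. Consider the closed polyhedron of all $y$ such that $\varsigma_j(\tilde A^\top y)_j\ge\lambda$ for $j\in I$ and $|(\tilde A^\top y)_j|\le\lambda$ for $j\notin I$. On this polyhedron, $S_\lambda(\tilde A^\top y)$ equals $\tilde A^\top y-\lambda\varsigma$ on $I$ and vanishes elsewhere. Its image under $y\mapsto\tilde AS_\lambda(\tilde A^\top y)$ is therefore a closed polyhedron $P_\varsigma$.

If $d,d'\in P_\varsigma$, then $x(d)-x(d')$ is supported on $I$ and lies in the row space of the corresponding column submatrix. Hence $\tilde\sigma\|x(d)-x(d')\|\le\|d-d'\|$.

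The sets $P_\varsigma$ cover $\mathcal R(\tilde A)$. So the segment from $\tilde Ax$ to $\tilde A\hat x$ splits into finitely many segments, each inside one $P_\varsigma$. Adding their estimates proves the claim. □

## 4 Dual Descent over a Final Window

We begin with the usual one-step estimate.

**Lemma 4.1.** $F_l-F_{l+1}\ge\eta_l(1-\eta_l/2)\rho_l\ge\eta_l\rho_l/2$.

*Proof.* Apply the upper bound in (A.1) to one step, use $Q_i^2\preceq Q_i$, and take expectations. □

Summing this estimate controls the average of the $\rho_l$, but does not exclude a peak at $l=k$. To rule out a peak we study all windows that end at $k$, as is done for SGD in [18]. For $0\le s\le k$ put

$$D_s=F_s-F_{k+1},\qquad t_s=\sum_{l=s}^k\eta_l,\qquad W_s=\sum_{l=s}^k\eta_lD_l .$$

If the gap were a convex function of continuous time, the Hermite–Hadamard inequality would give $2W_s\le t_sD_s$. We prove two perturbed versions. The first is useful for short windows and the second for long ones.

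**Proposition 4.2.** *Let $1\ge\eta_0\ge\dots\ge\eta_k>0$. For $0\le s\le k$,*

$$(4-\eta_s)W_s\le2(t_s+\eta_s)D_s, \tag{5}$$

$$2W_s\le\big(t_s+2+2\sqrt{Nt_s}\big)D_s. \tag{6}$$

*Proof.* Write

$$z^{(l+1)}-z^{(l)}=-\eta_lMg_l+\zeta_l,\qquad \zeta_l=\eta_l(M-Q_{i_l})g_l,\qquad \Xi_l=\sum_{j=s}^{l-1}\zeta_j .$$

The $\zeta_l$ are martingale differences with values in $\mathcal R(M)$. A variance is at most the corresponding second moment, so $Q_i^2\preceq Q_i$ and (4) give

$$\mathbb E\|\zeta_l\|^2\le\eta_l^2\rho_l,\qquad \mathbb E\|\zeta_l\|_{M^+}^2\le N\eta_l^2\rho_l. \tag{7}$$

Set

$$G_{jl}=\mathbb E\langle g_j,Mg_l\rangle,\qquad B=\sum_{l=s}^k\eta_l^2\rho_l,\qquad \Gamma=\sum_{s\le j<l\le k}\eta_j\eta_lG_{jl}.$$

We first compare each iterate with the end of the window. By convexity,

$$D_j\le\mathbb E\langle g_j,z^{(j)}-z^{(k+1)}\rangle=\sum_{l=j}^k\eta_lG_{jl}.$$

Multiplying by $\eta_j$ and summing gives

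$$W_s\le B+\Gamma. \tag{8}$$

Next we compare each iterate with the start of the window. The lower bound in (A.1) gives

$$F_s-F_l\ge\sum_{j=s}^{l-1}\eta_jG_{jl}-X_l,\qquad X_l:=\mathbb E\Big[\langle g_l,\Xi_l\rangle-\tfrac12\|g_l-g_s\|^2\Big].$$

Let $X=\sum_{l=s}^k\eta_lX_l$. Since $\sum_{l=s}^k\eta_l(F_s-F_l)=t_sD_s-W_s$, we obtain $\Gamma\le t_sD_s-W_s+X$. Inserting this in (8) eliminates the correlations $G_{jl}$:

$$2W_s\le t_sD_s+B+X. \tag{9}$$

To prove (5), let $\beta=\eta_s/(2-\eta_s)$. Lemma 4.1 and the monotonicity of the relaxations give

$$\eta_j^2\rho_j\le2\beta(F_j-F_{j+1})\qquad(s\le j\le k),$$

so $B\le2\beta D_s$. Since $\mathbb E\langle g_s,\Xi_l\rangle=0$, Young's inequality and (7) yield

$$X_l=\mathbb E\Big[\langle g_l-g_s,\Xi_l\rangle-\tfrac12\|g_l-g_s\|^2\Big]\le\tfrac12\mathbb E\|\Xi_l\|^2\le\beta(F_s-F_l).$$

Thus $X\le\beta(t_sD_s-W_s)$, and (9) becomes

$$(2+\beta)W_s\le\big((1+\beta)t_s+2\beta\big)D_s.$$

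Multiplication by $2-\eta_s$ gives (5).

To prove (6), let $V=\sum_{l=s}^k\eta_lg_l$. Drop the negative term in $X_l$ and use $\mathbb E\langle g_l,\zeta_j\rangle=0$ for $j\ge l$. This gives

$$X\le\mathbb E\langle V,\Xi_{k+1}\rangle\le\big(\mathbb E\|V\|_M^2\big)^{1/2}\big(\mathbb E\|\Xi_{k+1}\|_{M^+}^2\big)^{1/2}.$$

By Cauchy–Schwarz and Lemma 4.1, $\mathbb E\|V\|_M^2\le t_s\sum_{l=s}^k\eta_l\rho_l\le2t_sD_s$. By (7), $\mathbb E\|\Xi_{k+1}\|_{M^+}^2\le NB$. As $B\le2D_s$, we get $X\le2\sqrt{Nt_s}\,D_s$, and (9) gives (6). □

## 5 Convergence Rates for the Last Iterate

Fix $k\ge0$ and an integer $r$ with $1\le r\le k+1$. We use the relaxations

$$\eta_l=\min\Big\{1,\frac{k+1-l}{r}\Big\},\qquad 0\le l\le k. \tag{10}$$

The choice $r=1$ gives the stepsize of [13]. The step with index $k$ does not affect $x^{(k)}$ and is used only in the analysis. Put

$$\chi=\max\Big\{1,\frac{\min\{k+1,N\}}{r}\Big\}^{1/2}.$$

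**Theorem 5.1.** *Let $f\colon\mathbb R^n\to\mathbb R$ be 1-strongly convex and $b\in\mathcal R(A)$. There is an absolute constant $C$ such that Alg. 1 with the relaxations (10) satisfies*

$$\mathbb E\|Ax^{(k)}-b\|_w^2\le\frac{C\chi F_0}{k+1}. \tag{11}$$

*In particular, the bound is $CF_0/(k+1)$ if $r\ge\min\{k+1,N\}$. For $\eta_l\equiv1$,*

$$\mathbb E\|Ax^{(k)}-b\|_w^2\le\frac{8\min\{\sqrt{k+1},\,22\sqrt N\}}{k+3}\,F_0. \tag{12}$$

*Proof.* We index windows by their length $j=k+1-s$ and write $W(j)=W_s$ and $t(j)=t_s$. Since $W_{s+1}=W_s-\eta_sD_s$, inequality (5) gives

$$W(j-1)\le\frac{t_s-\eta_s+\eta_s^2/2}{t_s+\eta_s}\,W(j),\qquad j\ge2. \tag{13}$$

Lemma 4.1 gives $\rho_k\le2r^2W(1)$.

*Windows with $j\le r$.* Here $\eta_s=j/r$ and $t(j)=j(j+1)/(2r)$. The factor in (13) is

$$\frac{j-1+j/r}{j+3}\le\Big(1+\frac2r\Big)\frac{j-1}{j+3}.$$

Taking the product over $2\le j\le r$ yields

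$$W(1)\le\frac{24e^2\,W(r)}{r(r+1)(r+2)(r+3)} .$$

For $j\ge r$ define

$$u(j)=\frac{W(j)}{(t(j)+1)(t(j)+2)}.$$

Since $t(r)=(r+1)/2$, we obtain

$$\rho_k\le12e^2\frac{r(r+5)}{(r+1)(r+2)}\,u(r)\le107\,u(r). \tag{14}$$

The last step uses that the fraction is at most $6/5$ for integer $r$.

*Windows with $j>r$.* Here $\eta_s=1$. With $t=t(j)$ we have $t(j-1)=t-1$, so (13) gives

$$u(j-1)\le\frac{(t-\frac12)(t+2)}{t(t+1)}\,u(j)\le\Big(1+\frac1{2t}\Big)u(j).$$

Using (6) in place of (5), with $a=2\sqrt{Nt}$, gives

$$u(j-1)\le\frac{(t+a)(t+2)}{t(t+2+a)}\,u(j)\le\Big(1+\frac{4\sqrt N}{t^{3/2}}\Big)u(j).$$

Both bounds decrease in $t$. Therefore

$$u(r)\le u(k+1)\exp\int_{t(r)}^{t(k+1)}\min\Big\{\frac1{2t},\frac{4\sqrt N}{t^{3/2}}\Big\}\,dt. \tag{15}$$

The range $t\ge64N$ contributes at most $1$ to the integral. On the remaining range we use the bound $1/(2t)$. Since $t(r)\ge r/2$ and $t(k+1)\le k+1$, the exponential is at most $e\sqrt{128}\,\chi$.

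*The full window.* We have $\eta_0=1$, $D_0\le F_0$ and $t(k+1)\ge(k+1)/2$. So (5) gives

$$u(k+1)\le\frac{2F_0}{3(t(k+1)+2)}\le\frac{4F_0}{3(k+1)}. \tag{16}$$

Now (14)–(16) prove (11) with $C=4500$, a value we have not optimized.

If $r=1$, then $t(j)=j$ and $\rho_k\le2W(1)=12u(1)$. The exponential in (15) is at most $\min\{\sqrt{k+1},8e\sqrt N\}$. The first inequality in (16) then gives (12). □

No choice of relaxations in $(0,1]$ improves on the order $F_0/k$. To see this, take (2) with $m=n=1$, $A=1$, $b=\lambda/k$ and $z^{(0)}=0$. Then $x^{(k)}=0$, and $\rho_k=b^2=F_0/(k+\frac12)$.

**Remark 5.2.** The proof of (6) uses only convexity, Lemma 4.1 and $Q_iM^+Q_i\preceq NQ_i$. It therefore applies to the randomized block coordinate gradient method of [11] for any convex $\psi$ that is bounded below and has block Lipschitz constants $L_i$. In that setting $Q_i$ is the $i$th coordinate projector divided by $L_i$, and $N=1/\min_ip_i$. Replacing (5) by the trivial bound $W_s\le t_sD_s$ changes $1/(2t)$ to $1/t$ in (15). Hence, with an absolute constant $C'$,

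$$\mathbb E\sum_i\frac{p_i}{L_i}\|\nabla_{(i)}\psi(y^{(k)})\|^2\le\frac{C'\,(\psi(y^{(0)})-\inf\psi)}{(k+1)\min_ip_i}.$$

### Rates for the Primal Iterates

We gain another factor $1/k$ by using the first half of the run to reduce the dual gap. This device is familiar from gradient descent [12].

**Corollary 5.3.** *In the setting of Thm. 5.1, let $r\le k/2+1$. Then*

$$\mathbb E\|Ax^{(k)}-b\|_w^2\le\frac{C\chi}{(k+1)^2}\Big(2\|z^{(0)}-\hat z\|_{M^+}^2+4NF_0\Big).$$

*Proof.* Let $k_0=\lfloor k/2\rfloor$, so that $\eta_l=1$ for $l\le k_0$. We bound $F_{k_0}$ by the standard distance argument, cf. [9]. We have $z^{(l)}-\hat z\in\mathcal R(M)$ and $\langle g_l,z^{(l)}-\hat z\rangle\ge h(z^{(l)})$. With (4), this gives for $l\le k_0$

$$\mathbb E\|z^{(l+1)}-\hat z\|_{M^+}^2\le\mathbb E\|z^{(l)}-\hat z\|_{M^+}^2-2F_l+N\rho_l .$$

Summing and using Lemma 4.1, we get

$$(k_0+1)F_{k_0}\le\tfrac12\|z^{(0)}-\hat z\|_{M^+}^2+NF_0.$$

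Now apply Thm. 5.1, conditionally on $z^{(k_0)}$, to the remaining $k-k_0$ steps. The claim follows from $(k_0+1)(k-k_0+1)\ge(k+1)^2/4$. □

**Theorem 5.4.** *Let $f$ be given by (2), $b\in\mathcal R(A)$, $z^{(0)}=0$ and $\eta_l\equiv1$. Then*

$$\mathbb E\|x^{(k)}-\hat x\|^2\le\frac{4C\sqrt N}{\sigma^2\tilde\sigma^2}\cdot\frac{(\|\hat x\|+\lambda\sqrt n)^2}{(k+1)^2}. \tag{17}$$

*For fixed $A\ne0$, blocks, probabilities and $\lambda>0$,*

$$\sup_{b\in\mathcal R(A),\ \|b\|\le1}\mathbb E\|x^{(k)}-\hat x\|^2=\Theta(k^{-2})\qquad(k\to\infty).$$

*Proof.* Let $R=\|\hat x\|+\lambda\sqrt n$. Then $\|\hat z\|\le R$ and $F_0\le R^2/2$. By (4), the bracket in Cor. 5.3 is at most $4R^2/\sigma^2$, and $\chi\le\sqrt N$. Lemma 3.1 now gives (17). The same lemma with $x=0$ shows that $\|\hat x\|$ is bounded for $\|b\|\le1$. This proves the uniform upper bound.

For the lower bound, let $\bar x$ be a top right singular vector of $A$, scaled to have norm $\lambda/k$, and put $b=A\bar x$. Then $\|b\|\le1$ for large $k$, and $\|\hat x\|\ge\|b\|/\|A\|=\lambda/k$. While $x^{(l)}=0$, each step adds $Q_{i_l}\bar x$ to $z^{(l)}$. By induction, $\|z^{(l)}\|\le l\lambda/k$ and $x^{(l)}=0$ for all $l\le k$. Hence $\|x^{(k)}-\hat x\|\ge\lambda/k$. □

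In particular, the dependence of the linear rates on the right-hand side cannot be removed for any matrix.

## 6 A Lower Bound for Constant Relaxation

We now show that, for a constant relaxation, the factor $\sqrt{\min\{k,N\}}$ cannot be replaced by a constant or by a power of a logarithm.

The example has three kinds of variables. *Reservoirs* are large groups of coordinates that lose their error slowly. A *hub* is a single coordinate that receives the sampling noise from one level of reservoirs and passes it on to the next level. *Valves* are made from coordinates that cross the shrinkage threshold at prescribed times, and they decide which reservoir is fed. Each reservoir in turn receives a fixed fraction of the incoming residual and keeps it until the end. With enough reservoirs per level, the residual doubles from one level to the next.

We first analyze a linear process with prescribed switching times, and then realize it by Alg. 1. The auxiliary symbols in this section are local to it.

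### 6.1 A Switched Linear Process

Fix $\eta\in(0,1]$ and put

$$J=\lceil2^{21}\eta^{-4}\rceil,\qquad \varepsilon^2=\frac1{64J},\qquad \kappa=\frac\eta{3+\varepsilon^2}\in\Big[\frac\eta4,\frac13\Big].$$

Let $L$ be a large integer and $G=LJ$. There are *gates* $s=0,\dots,G$, and gate $s$ has level $\ell(s)=\lceil s/J\rceil$. Define probabilities

$$q_s=Z^{-1}(2^J\varepsilon^{-2})^{\ell(s)}\,2^{J\ell(s)-s},$$

where the integer $Z$ normalizes their sum to one. Then $q_0=1/Z$. Summing geometric series gives, for $s\ge1$,

$$\sum_{j\ge s,\ \ell(j)=\ell(s)}q_j\le2q_s,\qquad \sum_{\ell(j)=\ell(s)-1}q_j\le\varepsilon^2q_s. \tag{18}$$

Further, put

$$\Lambda=Z(64J)^{G+2},\quad k=\Lambda^{16},\quad \tau_s=4^{-s-1}k,\quad d_s=8\tau_sq_s,\quad \mu_s=\frac{q_s}{d_s}=\frac1{8\tau_s}.$$

The numbers $\tau_s/4$ and $d_s$ are integers. Moreover $\tau_sq_s\ge k/\Lambda$ and $3(G+1)\le\Lambda$. There is a constant $K>1$, depending only on $\eta$, such that

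$$k\le K^L. \tag{19}$$

The state consists of hubs $v_0,\dots,v_{L+1}\in\mathbb R$, valves $w_s\in\mathbb R$ and reservoirs $u_s\in\mathbb R^{d_s}$. At time $0$ all entries of $u_0$ equal $-1$, and all other variables vanish. Let a final time $T\le k$ and closing times $T_s\ge0$ be given, with

$$\tau_s\le T-T_s\le2\tau_s. \tag{20}$$

Valve $s$ is *open* at times $t<T_s$, where we set $\theta_s(t)=\varepsilon^2$. It is *closed* at times $t\ge T_s$, where we set $\theta_s(t)=1$.

At time $t$, independently of the past, draw a gate $s\sim q$, a uniform index $i\in[d_s]$ and two independent uniform signs $\alpha,\alpha'$. With $\ell=\ell(s)$, form the residual

$$\varrho(t)=\varepsilon v_\ell+\theta_s(t)w_s+\alpha u_{s,i}+\alpha'v_{\ell+1}$$

and pass to time $t+1$ by

$$(v_\ell,w_s,u_{s,i},v_{\ell+1})\leftarrow(v_\ell,w_s,u_{s,i},v_{\ell+1})-\kappa\varrho(t)\,(\varepsilon,1,\alpha,\alpha'). \tag{21}$$

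**Lemma 6.1.** *Under (20), $\mathbb E\,\varrho(T)^2\ge2^{L-1}/Z$.*

*Proof.* Put $U_s(t)=\mathbb E\|u_s(t)\|^2$ and $y_s=\varepsilon v_{\ell(s)}+\theta_sw_s$. When the pair $(s,i)$ is drawn, $u_{s,i}$ becomes

$$(1-\kappa)u_{s,i}-\kappa\alpha\big(y_s+\alpha'v_{\ell(s)+1}\big).$$

Averaging over the draw gives

$$U_s(t+1)\ge(1-\mu_s)U_s(t)+\kappa^2q_s\,\mathbb E\,y_s(t)^2. \tag{22}$$

Note also that $(1-\mu_s)^{4\tau_s}\ge1/2$. Define

$$\Phi_s=\min_{\max\{0,T-2\tau_s\}\le t\le T}\mu_sU_s(t),\qquad P_\ell=\sum_{\ell(s)=\ell}\Phi_s .$$

Since $T\le4\tau_0$, inequality (22) gives $P_0\ge\mu_0d_0/2=1/(2Z)$. Averaging over the signs gives

$$\mathbb E\varrho(T)^2\ge\sum_s\mu_sU_s(T)\ge P_L.$$

It remains to prove $P_\ell\ge2P_{\ell-1}$.

Fix a gate $s$ of level $\ell\ge1$ and consider the times $T-4\tau_s\le t<T-2\tau_s$. By (20), these times are nonnegative, and exactly the valves $j<s$ are closed.

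*Dynamics of one level.* Let $\xi\in\mathbb R^{J+1}$ consist of $v_\ell$ and the numbers $\sqrt{\theta_j}\,w_j$ with $\ell(j)=\ell$. Denote the corresponding unit vectors by $e_*$ and $e_j$. Then $y_j=\langle a_j,\xi\rangle$ with $a_j=\varepsilon e_*+\sqrt{\theta_j}\,e_j$. By (21),

$$\xi(t+1)=(I-\kappa H)\xi(t)+\zeta(t),\qquad H=\sum_{\ell(j)=\ell}q_ja_ja_j^\top+\sum_{\ell(j)=\ell-1}q_j\,e_*e_*^\top,$$

where the $\zeta(t)$ are martingale differences and $0\preceq\kappa H\preceq I$.

A gate $j$ of level $\ell-1$ changes $\xi$ only by replacing $v_\ell$ with $(1-\kappa)v_\ell-\kappa\alpha'(y_j+\alpha u_{j,i})$. Retain only the variance due to $\alpha'$ in these draws. Since $4\tau_s\le\tau_j$, we get for every vector $a$

$$\mathbb E\langle a,\zeta(t)\rangle^2\ge\kappa^2\langle a,e_*\rangle^2\sum_{\ell(j)=\ell-1}\mu_jU_j(t)\ge\kappa^2\langle a,e_*\rangle^2P_{\ell-1}. \tag{23}$$

*Response to noise at the hub.* Let

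$$\phi=e_*-\varepsilon\sum_{j<s,\ \ell(j)=\ell}e_j,$$

so that $\|\phi-e_*\|\le\varepsilon\sqrt J=1/8$. We have $\langle a_j,\phi\rangle=0$ for closed valves and $\langle a_j,\phi\rangle=\varepsilon$ for open ones. Thus (18) gives $\langle\phi,H\phi\rangle\le3\varepsilon^2q_s$.

Write $B=I-\kappa H$. For integers $0\le\nu\le J/q_s$,

$$\|(I-B^\nu)\phi\|^2\le\langle\phi,(I-B^\nu)\phi\rangle\le\nu\kappa\langle\phi,H\phi\rangle\le\frac1{64}.$$

Since $\|I-B^\nu\|\le1$, it follows that $\|B^\nu e_*-e_*\|\le1/4$. Valve $s$ is open, so $a_s=\varepsilon(e_*+e_s)$, and

$$\langle a_s,B^\nu e_*\rangle\ge\varepsilon-\frac{\sqrt2\,\varepsilon}4\ge\frac\varepsilon2. \tag{24}$$

*Filling reservoir $s$.* Let $T-3\tau_s\le t<T-2\tau_s$. As $J/q_s+1\le\tau_s$, we can unroll the recursion for $\xi(t)$ over $\lfloor J/q_s\rfloor+1$ steps without leaving the time interval. Orthogonality of martingale differences, (23) and (24) give

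$$\mathbb E\,y_s(t)^2\ge\sum_{0\le\nu\le J/q_s}\mathbb E\langle B^\nu a_s,\zeta(t-1-\nu)\rangle^2\ge\frac J{q_s}\cdot\frac{\kappa^2\varepsilon^2}{4}P_{\ell-1}=\frac{\kappa^2P_{\ell-1}}{256\,q_s}.$$

Insert this in (22) for the $\tau_s$ such values of $t$. Each contribution loses at most a factor $2$ by time $T$, so

$$\Phi_s\ge\frac{\mu_s\tau_s}2\cdot\frac{\kappa^4P_{\ell-1}}{256}=2^{-12}\kappa^4P_{\ell-1}.$$

Level $\ell$ has $J$ gates and $J\kappa^4\ge2^{13}$. Hence $P_\ell\ge2P_{\ell-1}$. □

The next lemma shows that large valve positions contribute almost nothing to this expectation.

**Lemma 6.2.** *Let $\mathcal B$ be the event that $|w_s(t)|\ge\eta\Lambda^2/2$ for some $s$ and some $t\le T$. Then $\mathbb E[\varrho(T)^2\mathbf 1_{\mathcal B}]=o(1/Z)$ as $L\to\infty$, uniformly over all times satisfying (20).*

*Proof.* Let $\mathcal N=\|v\|^2+\sum_s(\|u_s\|^2+\theta_sw_s^2)$. In the variables $v$, $u_s$, $\sqrt{\theta_s}\,w_s$, a step (21) is multiplication by a matrix $I-\kappa aa^\top$ with $\kappa\|a\|^2\le1$. So it does not increase $\mathcal N$. Each of the $G+1$ closings multiplies $\mathcal N$ by at most $\varepsilon^{-2}$. Therefore, for any initial value $u_0(0)$ and any draws,

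$$w_s(t)^2\le\Lambda\|u_0(0)\|^2,\qquad \varrho(T)^2\le4\Lambda\|u_0(0)\|^2. \tag{25}$$

Suppose we flip the sign of $u_{0,i}(0)$, and also flip $\alpha$ whenever $(0,i)$ is drawn. This preserves the law of the draws and leaves all valves unchanged. Hence $w_s(t)$ has the same law when $u_0(0)$ is a vector of independent uniform signs.

Given the draws, $w_s(t)$ is a linear function of this vector, of norm at most $\sqrt\Lambda$ by (25). By (A.2) and a union bound,

$$\mathbb P(\mathcal B)\le2(G+1)(k+1)\exp(-\eta^2\Lambda^3/8).$$

By (25), $Z\varrho(T)^2\le4\Lambda Zd_0=8\Lambda^{17}$, and the claim follows. □

### 6.2 Realization by the Sparse Kaczmarz Method

**Theorem 6.3.** *For every $\eta\in(0,1]$ there is $\gamma>0$ with the following property. Let $f$ be given by (2) with any $\lambda>0$. For infinitely many $k$ there is a consistent system $Ax=b$, with $b\ne0$, with $m\le9k$ rows of norm one and with $n>m$ columns, such that Alg. 1 with single rows, uniform sampling, $z^{(0)}=0$ and $\eta_l\equiv\eta$ satisfies*

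$$\mathbb E\|Ax^{(k)}-b\|_w^2=\frac1m\,\mathbb E\|Ax^{(k)}-b\|^2\ge\frac{k^\gamma}{k}\,f(\hat x).$$

*Proof.* We use the parameters of Section 6.1. At first we allow each coordinate $j$ its own threshold $\lambda_j\ge0$, that is, we use the objective

$$\tilde f(x)=\sum_j\lambda_j|x_j|+\tfrac12\|x\|^2.$$

The last step of the proof makes the thresholds equal.

*The system.* There is one coordinate for each hub and one for each reservoir entry, with unit vectors $e_{v_\ell}$ and $e_{u_{s,i}}$. Each gate $s$ has three more coordinates, with unit vectors $e_s^0,e_s^+,e_s^-$. Let $\beta=\sqrt{(1-\varepsilon^2)/2}$. For each $(s,i,\alpha,\alpha')$ include $4^s$ copies of the *gate row*

$$\frac{\varepsilon e_{v_{\ell(s)}}+\varepsilon e_s^0+\beta(e_s^+-e_s^-)+\alpha e_{u_{s,i}}+\alpha'e_{v_{\ell(s)+1}}}{\sqrt{3+\varepsilon^2}} .$$

Gate $s$ then has $4^{s+1}d_s=8kq_s$ rows. For each $s$ also include $\sqrt k$ copies of the *clock row* $(e_s^++e_s^-)/\sqrt2$. All rows have norm one, and $m=8k+(G+1)\sqrt k\le9k$. Each clock is drawn with probability $\pi=\sqrt k/m$.

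Put $X=\Lambda^2$ and $n_s=\lceil\pi(k-\frac32\tau_s)\rceil\le\sqrt k$. The coordinates $e_s^\pm$ get the threshold $\lambda_s=(n_s-\frac12)\eta X$. All other thresholds are zero.

Let $\bar x$ equal $1$ on reservoir $0$, equal $X$ on all coordinates $e_s^\pm$, and vanish elsewhere. Set $b=A\bar x$. Since $d_0=2k/Z$,

$$\tilde f(\bar x)=\frac{d_0}2+\sum_s(2\lambda_sX+X^2)\le\frac kZ+3(G+1)\Lambda^{12}\le\frac{2k}Z. \tag{26}$$

*Timing of the clocks.* Number the first $k$ steps from $1$ to $k$. Let $\Omega$ be the event that both of the following hold:

- for every $s$, the $n_s$th draw of clock $s$ occurs at a step in $(k-\frac74\tau_s,\ k-\frac54\tau_s]$;
- at most $\tau_G/4$ of the $k$ steps draw a clock row.

The number of draws of a given clock up to a given step is binomial, with variance at most $\pi k$. If the first condition fails for $s$, then at one of the two endpoints this number deviates from its mean by at least $\pi\tau_s/4$. By Chebyshev's inequality, this has probability at most $32k/(\pi\tau_s^2)\le288\Lambda^{-6}$. By Markov's inequality, the second condition fails with probability at most $(G+1)\Lambda^{-7}$. Hence $\mathbb P(\Omega)\ge1/2$ for large $L$.

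Condition on the steps at which each clock is drawn, and suppose $\Omega$ holds. Let $T$ be the number of gate steps, and let $T_s$ be the number of gate steps before the $n_s$th draw of clock $s$. Then (20) holds. The gate steps are independent and have the law used in Section 6.1, so we can drive the process (21) with them.

*Agreement with the linear process.* Outside the event $\mathcal B$, we claim that throughout the first $k$ steps the vector $z$ has the following entries:

- $v_\ell$ on the hubs;
- $u_{s,i}$ plus the corresponding entry of $\bar x$ on the reservoirs;
- $\varepsilon w_s$ on $e_s^0$, and $c_s\pm\beta w_s$ on $e_s^\pm$.

Here $c_s$ starts at $0$ and changes only when clock $s$ is drawn. It increases by $\eta X$ at each of the first $n_s$ draws. From the $n_s$th draw on, it satisfies $\eta X/2\le c_s-\lambda_s\le X$.

We verify this by induction over the steps, using $|w_s|<\eta X/2$.

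Before the $n_s$th draw we have $0\le c_s\le\lambda_s-\eta X/2$, so both primal entries $x_s^\pm$ vanish. A draw of clock $s$ therefore adds $\eta X$ to $c_s$, and the $n_s$th draw brings $c_s$ to $\lambda_s+\eta X/2$. In this phase the coordinates $e_s^0,e_s^\pm$ contribute $\varepsilon^2w_s$ to the unnormalized residual of a row of gate $s$.

After that draw, $x_s^\pm=c_s-\lambda_s\pm\beta w_s>0$. A draw of clock $s$ replaces $c_s-\lambda_s$ by $(1-\eta)(c_s-\lambda_s)+\eta X$, which stays in $[\eta X/2,X]$. The three coordinates now contribute $\varepsilon^2w_s+2\beta^2w_s=w_s$.

In both phases a gate row has residual $\varrho/\sqrt{3+\varepsilon^2}$, and its update is exactly (21). This proves the claim.

Gate rows make up at least $8/9$ of all rows, and $3+\varepsilon^2\le4$. So Lemmas 6.1 and 6.2 and (26) give, for large $L$,

$$\frac1m\mathbb E\|Ax^{(k)}-b\|^2\ge\frac12\cdot\frac89\cdot\frac14\cdot\frac{2^{L-1}-o(1)}{Z}\ge\frac{2^L}{20Z}\ge\frac{2^L}{40k}\,\tilde f(\bar x). \tag{27}$$

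*Equal thresholds.* For $R>0$ let $\nu_j=\max\{1,\lceil R^2\lambda_j^2/\lambda^2\rceil\}$. Replace column $j$ of $A$ by $\nu_j$ copies, each divided by $\sqrt{\nu_j}$, and replace $b$ by $Rb$. The row norms are unchanged, and copies of a coordinate stay equal during the iteration.

We have $\sqrt{\nu_j}\,S_\lambda(z/\sqrt{\nu_j})=S_{\lambda\sqrt{\nu_j}}(z)$. Hence the residuals of the new system with threshold $\lambda$ are $R$ times those of the old system with thresholds $\lambda_j'=\lambda\sqrt{\nu_j}/R$. The vector with entries $R\bar x_j/\sqrt{\nu_j}$ is feasible for the new system, so its solution satisfies

$$f(\hat x)\le R^2\Big(\sum_j\lambda_j'|\bar x_j|+\tfrac12\|\bar x\|^2\Big).$$

As $R\to\infty$, we have $\lambda'_j\to\lambda_j$, and the number of columns tends to infinity. The left side of (27) is a finite sum of continuous functions of the thresholds. So for large $R$ the new system has $n>m$ and

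$$\rho_k\ge\frac{2^L}{80k}\,f(\hat x).$$

Finally, take $\gamma=\log2/(2\log K)$. By (19), $k^\gamma\le2^{L/2}\le2^L/80$ for all large $L$. □

## 7 Conclusion and Further Work

For consistent systems, the expected squared residual of the last Randomized Block Sparse Kaczmarz iterate is $O(\sqrt{\min\{k,N\}}\,F_0/k)$, with no error bound constant. A linear decrease of the stepsize over the last $\min\{k,\lceil N\rceil\}$ steps removes the square root. Under uniform sampling this takes at most $c$ steps. With a constant relaxation in $(0,1]$, a polynomial loss is unavoidable in the worst case, which separates the sparse method from the classical one. For a fixed matrix, the mean squared primal error over bounded right-hand sides has exact worst-case order $1/k^2$.

For the standard stepsize, the best dimension-free exponent of the residual is at least $1/2$ and strictly less than $1$. Its value remains open. We also do not know whether exact line search suffers a similar loss.

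## A Mathematical Background

### A.1 Strongly Convex Functions and Their Conjugates

If $f\colon\mathbb R^n\to\mathbb R$ is 1-strongly convex, then $f^*$ is convex and differentiable with 1-Lipschitz gradient. Moreover $f(x)+f^*(z)\ge\langle x,z\rangle$. Equality holds if and only if $z\in\partial f(x)$, which is equivalent to $x=\nabla f^*(z)$. A feasible point $x$ solves (1) if and only if $\partial f(x)$ meets $\mathcal R(A^\top)$. See [15].

If $h\colon\mathbb R^n\to\mathbb R$ is convex with 1-Lipschitz gradient, then for all $z,z'$ [10, Thm. 2.1.5]

$$\tfrac12\|\nabla h(z')-\nabla h(z)\|^2\le h(z')-h(z)-\langle\nabla h(z),z'-z\rangle\le\tfrac12\|z'-z\|^2. \tag{A.1}$$

### A.2 Sums of Random Signs

If $\varsigma$ is a vector of independent uniform signs and $\|a\|\le R$, then for $t>0$ [4]

$$\mathbb P\big(|\langle a,\varsigma\rangle|\ge t\big)\le2\exp\big(-t^2/(2R^2)\big). \tag{A.2}$$

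## References

[1] A. Attia, M. Schliserman, U. Sherman, and T. Koren. Fast Last-Iterate Convergence of SGD in the Smooth Interpolation Regime. arXiv:2507.11274, 2025.

[2] M. Dereziński and X. Dong. Last-Iterate Convergence of Randomized Kaczmarz and SGD with Greedy Step Size. arXiv:2604.09909, 2026.

[3] M. Dereziński and X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[5] V. Leplat, Z. Dong, and J. Yin. A Unified Framework for Randomized Row-Action Methods for Structured Data Fitting and Constraint Geometry. arXiv:2610.14764, 2026.

[6] R. Levinstein et al. Optimal Rates in Continual Linear Regression via Increasing Regularization. Preprint, 2025.

[7] Z. Liu and Z. Zhou. Revisiting the Last-Iterate Convergence of Stochastic Gradient Methods. arXiv:2312.08531, 2023.

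[8] D. A. Lorenz, F. Schöpfer, and S. Wenger. The Linearized Bregman Method via Split Feasibility Problems: Analysis and Generalizations. *SIAM Journal on Imaging Sciences*, 7(2):1237–1262, 2014.

[9] Z. Lu and L. Xiao. On the Complexity Analysis of Randomized Block-Coordinate Descent Methods. arXiv:1305.4723, 2013.

[10] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[11] Y. Nesterov. Efficiency of Coordinate Descent Methods on Huge-Scale Optimization Problems. *SIAM Journal on Optimization*, 22(2):341–362, 2012.

[12] Y. Nesterov. How to make the gradients small. *Optima*, 88:10–11, 2012.

[13] S. Petra. Randomized Sparse Block Kaczmarz as Randomized Dual Block-Coordinate Descent. *An. Şt. Univ. Ovidius Constanţa*, 23(3):129–149, 2015.

[14] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study*, 14:206–214, 1981.

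[15] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 2009.

[16] M. Schliserman and T. Koren. Near-Optimal Last-Iterate Convergence of SGD in the Smooth Interpolation Regime. arXiv:2610.25469, 2026.

[17] F. Schöpfer and D. A. Lorenz. Linear convergence of the randomized sparse Kaczmarz method. *Mathematical Programming*, 173:509–536, 2019.

[18] O. Shamir and T. Zhang. Stochastic Gradient Descent for Non-smooth Optimization: Convergence Results and Optimal Averaging Schemes. In *Proceedings of ICML*, 2013.

[19] L. Tondji and D. A. Lorenz. Faster Randomized Block Sparse Kaczmarz by Averaging. arXiv:2203.10838, 2022.

[20] L. Tondji, I. Necoara, and D. A. Lorenz. Acceleration and restart for the randomized Bregman-Kaczmarz method. arXiv:2310.17338, 2023.

[21] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. *SIAM Journal on Optimization*, 2025.
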